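\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title[Euler Characteristic Curves: stability by counting cells]{Euler Characteristic Curves: Wasserstein stability by counting cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler Characteristic Curve summarizes a filtered complex by a signed count of its cells. D{\l}otko and Gurnari proved that the $L_1$ distance between two such curves is at most twice the sum of the 1-Wasserstein distances between the corresponding persistence diagrams. In this note we obtain their inequality, with the same sharp constant, by regrouping the cell count into persistence pairs and applying the triangle inequality once. The proof uses no Betti curves, no comparison of bars and no auxiliary distance, and it treats finite, infinite and diagonal points alike.
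\end{abstract}

\maketitle

\section{Introduction}

Topological Data Analysis describes data through invariants of filtered complexes, the best known being the persistence diagram \cite{ELZ}, \cite{EH}. The Euler Characteristic Curve (ECC) carries less information but is much cheaper to compute. Its use on noisy data is supported by the main theorem of D{\l}otko and Gurnari \cite[Proposition 3.2]{DG}, which controls the $L_1$ distance between curves by the 1-Wasserstein distance between diagrams. That result has since been applied, for instance, to the Euler Characteristic Transform \cite{GOMRW}.

In this note we prove it directly from the cells. Each cell makes the curve jump by one unit, and each cell supplies one coordinate of one point of a diagram. A matching of diagrams is therefore a matching of jumps. The note contains:
\begin{itemize}
    \item A proof of the stability theorem for ECCs that consists of one regrouping and one triangle inequality;
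    \item The stability of Betti curves, obtained as a by-product and no longer needed as a lemma;
    \item The same computation for multiparameter Euler Characteristic Profiles (ECPs).
\end{itemize}

The original proof, which builds on work of Chung and Lawson \cite{CL}, passes from cells to Betti numbers by the Euler--Poincar\'e formula, and from Betti numbers to bars by the Fundamental Lemma of Persistent Homology. It then examines three relative positions of two bars, excluding one by the optimality of the matching. We know of two shorter arguments. Fanning and Aktas \cite[Proposition A.15]{FA} treat Betti curves of finite bars in a few lines, taking as given the bound on the symmetric difference of two intervals. To reach the theorem for ECCs from there, one has to verify that bound, include infinite bars, and apply the two homological results above. Hacquard and Lebovici \cite[Proposition 7 and the subsequent lemmas]{HL} write the curve as a signed sum of step functions. They bound the $L_1$ distance by the signed 1-Wasserstein distance of Oudot and Scoccola \cite{OS}, and in a second statement bound that distance by the one between diagrams. Theirs is the closest argument to ours, and we take the use of signed steps from it. We do not need the intermediate distance or either of the two comparisons.

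\section{Euler characteristic curves (and persistence pairs)}

This section recalls standard definitions; a textbook account is \cite[Chapters VII and VIII]{EH}. As in \cite{DG}, all cell complexes are finite. Homology is taken over a fixed field.

\begin{definition}
A \emph{filtered cell complex} is a cell complex $K$ with a real function $f$ on its cells such that $K_t=\{\sigma \mid f(\sigma)\le t\}$ is a subcomplex for every $t \in \R$. Its \emph{Euler Characteristic Curve} $ECC(K)$ is the function
\[
ECC(K,t)=\chi(K_t)=\sum_{f(\sigma)\le t}(-1)^{\dim\sigma}.
\]
\end{definition}

Persistence diagrams are constructed as follows \cite{ELZ}, \cite{ZC}. Insert the cells one at a time by increasing value of $f$, with lower dimensional cells first in case of a tie. If the boundary of a new $k$-cell already bounds, the space of $k$-cycles gains one dimension and a $k$-dimensional class is \emph{born}. Otherwise the space of $(k-1)$-boundaries gains one dimension and a $(k-1)$-dimensional class \emph{dies}. In the second case the new cell is paired with the cell at which the dying class was born, the youngest class being the one to die when classes merge. The cells of $K$ are thus partitioned into \emph{persistence pairs} $(\sigma,\tau)$, with $\dim\tau=\dim\sigma+1$, and \emph{unpaired} cells, whose classes never die.

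\begin{definition}
\label{def:dgm}
The \emph{persistence diagram} $Dgm_k(K)$ is the multiset with one point $(f(\sigma),f(\tau))$ for each persistence pair with $\dim \sigma=k$, one point $(f(\sigma),\infty)$ for each unpaired $k$-cell $\sigma$, and countably many copies of each diagonal point $(a,a)$.
\end{definition}

This is the usual diagram of birth and death values, and it does not depend on how ties are broken.

\begin{definition}
A \emph{matching} of two diagrams $C$ and $D$ is a bijection $C \to D$, which we write as $(b,d)\mapsto(b',d')$. The \emph{1-Wasserstein distance} is the infimum over all matchings
\[
W_1(C,D)=\inf \sum_{(b,d)\in C}\max\bigl(\abs{b-b'},\abs{d-d'}\bigr),
\]
where $\infty$ is at distance $0$ from itself and at infinite distance from every real number.
\end{definition}

\section{Stability of Euler Characteristic Curves and Profiles}

\subsection{Euler Characteristic Curves}

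We compare curves in the norm $\norm{g}_1=\int_\R\abs{g(t)}\,dt$, which is allowed to be infinite. For $a\in\R\cup\{\infty\}$, let $u_a:\R\to\{0,1\}$ be the unit step at $a$, equal to $1$ exactly when $t\ge a$. In particular $u_\infty=0$. Two steps disagree exactly on the interval between their positions, so
\begin{equation}
\label{eq:step}
\norm{u_a-u_{a'}}_1=\abs{a-a'} .
\end{equation}
This is the one-point case of the classical formula for the Wasserstein distance on the line \cite{V}.

\begin{proposition}[Proposition 3.2 in \cite{DG}]
\label{prop:ECC}
Any two filtered cell complexes $X$ and $Y$ satisfy
\[
\norm{ECC(X)-ECC(Y)}_1\le 2\sum_k W_1\bigl(Dgm_k(X),Dgm_k(Y)\bigr).
\]
\end{proposition}

\begin{proof}
Group the cells of $X$ into persistence pairs and unpaired cells. The two cells of a pair have opposite signs, $u_\infty=0$, and diagonal points contribute zero. Hence
\begin{equation}
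\label{eq:regroup}
ECC(X)=\sum_{\sigma\in X}(-1)^{\dim\sigma}u_{f(\sigma)}
=\sum_k(-1)^k\sum_{(b,d)\in Dgm_k(X)}(u_b-u_d),
\end{equation}
and likewise for $Y$. For each $k$ take any matching $(b,d)\mapsto(b',d')$ of $Dgm_k(X)$ with $Dgm_k(Y)$. Ignore the matches between two diagonal points, so that finitely many remain. Subtracting the two sums term by term and using \eqref{eq:step} gives
\begin{equation}
\label{eq:triangle}
\begin{aligned}
\norm{ECC(X)-ECC(Y)}_1
&=\norm[\Big]{\sum_k(-1)^k\sum_{(b,d)}\bigl((u_b-u_{b'})-(u_d-u_{d'})\bigr)}_1\\
&\le\sum_k\sum_{(b,d)}\bigl(\abs{b-b'}+\abs{d-d'}\bigr).
\end{aligned}
\end{equation}
Each summand is at most $2\max(\abs{b-b'},\abs{d-d'})$. Now take the infimum over the matchings.
\end{proof}

The complexes may have different cells and different numbers of essential classes, and neither side is assumed to be finite.

The companion result of \cite{DG} for Betti curves is contained in the same computation. The \emph{Betti curve} $\beta(D)$ of a diagram $D$ is the sum of the indicator functions of the intervals $[b,d)$, for $(b,d)\in D$.

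\begin{proposition}[Proposition 3.1 in \cite{DG}]
If the persistence diagrams $C$ and $D$ have finitely many off-diagonal points, then $\norm{\beta(C)-\beta(D)}_1\le 2W_1(C,D)$.
\end{proposition}

\begin{proof}
The indicator of $[b,d)$ is $u_b-u_d$. So the estimate \eqref{eq:triangle}, with a single value of $k$, applies to $\beta(C)-\beta(D)$ for every matching of $C$ with $D$.
\end{proof}

\begin{remark}
The constant $2$ is sharp. Let $X$ be one vertex entering at $0$, and let $Y$ consist of two vertices entering at $0$ and an edge between them entering at $1$. The curves differ by $1$ on $[0,1)$ and agree elsewhere. The diagrams differ only by the point $(0,1)$, which is at distance $1/2$ from the diagonal.
\end{remark}

\begin{remark}
All that the proof uses about persistence is that paired cells have consecutive dimensions and that every cell is counted once. The rule that selects the pairs plays no role. Nor does the result depend on adopting Definition \ref{def:dgm}. If diagrams are introduced through persistent Betti numbers, the outer equality in \eqref{eq:regroup} is the combination of the textbook identities $\chi(X_t)=\sum_k(-1)^k\beta_k(X_t)$ and $\beta_k(X_t)=\#\{(b,d)\in Dgm_k(X) \mid b\le t<d\}$. Working with the pairs makes both identities unnecessary.
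\end{remark}

\subsection{Euler Characteristic Profiles}

For a filtration function $F$ with values in $\R^n$, the \emph{Euler Characteristic Profile} is $ECP(F,v)=\sum_{F(\sigma)\le v}(-1)^{\dim\sigma}$, where vectors are compared coordinatewise. For profiles, D{\l}otko and Gurnari already argue cell by cell \cite[Proposition 3.4]{DG}, and bounds of the following form are proved in \cite{HL}. We include the statement to show that \eqref{eq:step} is again the only integral required.

\begin{proposition}
\label{prop:ECP}
Let $F$ and $G$ be $\R^n$-valued filtration functions on a complex $K$ with $\abs{K}$ cells, and suppose that $\norm{F(\sigma)-G(\sigma)}_\infty\le\epsilon$ for every cell $\sigma$. Then, for every $T>0$,
\[
\int_{[0,T]^n}\abs{ECP(F,v)-ECP(G,v)}\,dv\le \abs{K}\, n\,\epsilon\, T^{n-1}.
\]
\end{proposition}

\begin{proof}
A cell with values $p=F(\sigma)$ and $q=G(\sigma)$ contributes to the integrand at most
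\[
\abs[\Big]{\prod_{j=1}^n u_{p_j}(v_j)-\prod_{j=1}^n u_{q_j}(v_j)}\le\sum_{j=1}^n\abs{u_{p_j}(v_j)-u_{q_j}(v_j)} ,
\]
since two products of zeros and ones can differ only if some factor does. By \eqref{eq:step}, each of the $n$ terms has integral at most $\epsilon T^{n-1}$ over the cube. Sum over the cells.
\end{proof}

\begin{remark}
In the December 2022 version of \cite{DG} the bound reads, in our notation, $\abs{K}\,n\,\epsilon^{n-1}T$. For $n=2$ this agrees with Proposition \ref{prop:ECP}. For $n\ge3$ the exponents have to be exchanged as above. Indeed, moving a single vertex from the origin to $(\epsilon,0,\dots,0)$ changes the profile on a set of volume $\epsilon T^{n-1}$, which exceeds $n\epsilon^{n-1}T$ for small $\epsilon$.
\end{remark}

\section{Conclusions}

The Wasserstein stability of the Euler Characteristic Curve follows from the regrouping \eqref{eq:regroup} and the triangle inequality \eqref{eq:triangle}. Compared with \cite{DG}, the proof dispenses with the Euler--Poincar\'e formula, the Fundamental Lemma, the intermediate theorem on Betti curves, the optimal matching and the case analysis. The arguments of \cite{FA} and \cite{HL} are already short, and the gain over them is smaller: we remove the comparison of bars and the passage through Betti numbers from the first route, and the signed distance with its two comparison results from the second. Signed steps and persistence pairs are both known tools. The simplification lies in applying one directly to the other.

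\end{document}
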